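\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lfdr}{\ell\mathrm{FDR}}
\newcommand{\hth}{\hat\theta_n}

\title{Kernel estimation of the density of the alternative hypothesis without a preliminary estimator of the null proportion. Consistency thresholds and lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $p$-values drawn from a mixture of the uniform density, with weight $\theta$, and of an unknown density $f$ whose infimum is zero. The estimators of $f$ studied by Nguyen and Matias require a preliminary estimator of $\theta$. In particular, $\theta$ is not updated in the \texttt{kerfdr} algorithm, because $\theta=0$ would be a fixed point. We determine how far this requirement can be removed. We use a compactly supported kernel that is a convolution square, such as the triangular kernel, with a deterministic bandwidth $h\to0$ and no boundary correction. Outside one equality case, the algorithm that updates $\theta$ converges to a limit that does not depend on the initial weights. This limit is consistent when $nh^2\to\infty$ and $f$ is H\"older with exponent larger than $1/2$, or comes from a one-sided Gaussian shift. Consistency is caused by the boundary bias of the kernel. Both thresholds are sharp. The estimate of $\theta$ is exactly zero, with probability tending to one, when $nh^2$ stays below an explicit constant, and also at an explicit $1/2$-H\"older density for every bandwidth sequence. Finally, we find the exact order of the error for two families of alternatives, under further conditions on $h$. For every bandwidth sequence, the error is at least $n^{-1/4}$, up to logarithms, at one of two smooth densities.
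\end{abstract}

\smallskip
\noindent{\it Key words and phrases: boundary bias; kernel estimation; local false discovery rate; lower bounds; monotone iteration; multiple testing; semiparametric mixture model.}

\section{Introduction}

Suppose that $n$ hypotheses are tested and that the resulting $p$-values $X_1,\dots,X_n$ are independent, with common density
\begin{equation}\label{eq:model}
g(x)=\theta+(1-\theta)f(x),\qquad x\in[0,1].
\end{equation}
The weight $\theta\in(0,1)$ of the true null hypotheses and the density $f$ under the alternative are both unknown. A constant can be moved from one component to the other, so we assume throughout that the essential infimum of $f$ is zero. Equivalently, $\theta$ is the essential infimum of $g$. The main reason for estimating $(\theta,f)$ is that it determines the local false discovery rate $\lfdr(x)=\theta/g(x)$ of \cite{Efron}.

Kernel methods for this model usually work in two stages. The weight is estimated first, for instance as in \cite{Storey}, \cite{NMb} or \cite{PatraSen}, and the result is plugged into a weighted kernel estimator of $f$. In the \texttt{kerfdr} algorithm \citep{Robin,Guedj}, the weights are posterior probabilities computed iteratively. \cite{NMa} study a direct version and a smoothed likelihood version. Their Corollary~1 gives the direct version the rate $n^{-\beta/(2\beta+1)}$ for $\beta$-H\"older densities, on condition that the preliminary estimator $\tilde\theta_n$ satisfies
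\begin{equation}\label{eq:NM}
\limsup_{n\to\infty}\ n^{\frac{2\beta}{2\beta+1}}\big(\esp|\tilde\theta_n-\theta|^4\big)^{1/2}<\infty .
\end{equation}
The adaptive procedure of \cite{Chagny} also has two stages.

One would rather update $\theta$ together with the weights, as an \texttt{em} algorithm does. Following \cite{Robin}, \citet[Section 2.2]{NMa} discard this option because $\theta=0$ is then a fixed point. There is indeed no apparent reason why the iterations should select the right value: every number in $[0,\theta]$ is the null weight of some decomposition of $g$. Joint estimation with a general known component was considered by \cite{Song} and by \cite{Shen}. The latter prove descent and convergence properties of a smoothed likelihood algorithm at a fixed bandwidth. We know of no result showing that such an iteration recovers $\theta$ in model~\eqref{eq:model}.

The first part of this work shows that \texttt{kerfdr}, run on the $p$-values with $\theta$ updated, does recover it. The behaviour of the iterations is decided by one statistic,
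\begin{equation}\label{eq:R0}
R_n(0)=\frac1n\sum_{i=1}^n\frac1{\hat g_n(X_i)},
\end{equation}
where $\hat g_n$ is the ordinary kernel estimator of $g$, with bandwidth $h$. If $R_n(0)<1$, the estimated weight tends to zero. If $R_n(0)>1$, it tends to a positive limit that does not depend on the initial weights. For kernels that are convolution squares, three effects compete in $R_n(0)-1$. The boundary bias of $\hat g_n$ adds a term of order $h$. Sampling noise subtracts a term of order $1/(nh)$. The roughness of a $\beta$-H\"older density, $\beta\le1$, can subtract a term of order $h^{2\beta}$. We prove that when $nh^2\to\infty$ and $\beta>1/2$, so that the first effect dominates, the limit is consistent.

The second part shows that this improvement goes no further. Neither of the two conditions can be weakened. Moreover, whatever $\beta>0$ and whatever the deterministic bandwidth $h\to0$, the limit violates~\eqref{eq:NM} at some $\beta$-H\"older density. Updating $\theta$ can thus replace the preliminary estimator as far as consistency is concerned, but it cannot deliver the accuracy required by \cite{NMa}.

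Section~\ref{sec:algo} describes the procedure and Section~\ref{sec:results} states its properties. Section~\ref{sec:lfdr} draws consequences for the local false discovery rate and treats examples. The proofs are in Section~\ref{sec:proofs}, apart from three technical lemmas proved in Appendix~\ref{sec:app}.

\section{Algorithmic procedure to estimate $\theta$ and $f$ jointly}\label{sec:algo}

\subsection{Iterative procedure}
We make the following assumption on the kernel in the whole article.

\paragraph*{(A1)} $K=k*k$, where $k$ is a bounded even probability density that vanishes outside $[-1/2,1/2]$.

\medskip\noindent
The triangular kernel, which is one of the kernels suggested in the simulations of \cite{NMa}, corresponds to a uniform $k$. Let $K_h=K(\cdot/h)/h$ and $k_h=k(\cdot/h)/h$, with $0<h\le1/2$. We write $P$ for the law of $X_1$ and $P_n$ for the empirical measure, so that $\hat g_n=K_h*P_n$.

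Starting from any $\omega^{(0)}\in(0,1)^n$, the procedure computes for $t\ge0$
\begin{equation}\label{eq:algo}
\begin{gathered}
\theta^{(t)}=1-\frac1n\sum_{j}\omega_j^{(t)},\qquad
f^{(t)}(x)=\frac{\sum_j\omega_j^{(t)}K_h(x-X_j)}{\sum_j\omega_j^{(t)}},\\
\omega_i^{(t+1)}=\frac{(1-\theta^{(t)})f^{(t)}(X_i)}{\theta^{(t)}+(1-\theta^{(t)})f^{(t)}(X_i)} .
\end{gathered}
\end{equation}
Replacing $\theta^{(t)}$ by a fixed preliminary estimator gives back \texttt{kerfdr} as described in \cite{NMa}.

\subsection{Direct description of the estimator}
Put $K_{ij}=K_h(X_i-X_j)/n$. For $s>0$, define $T_s:[0,\infty)^n\to[0,\infty)^n$ by
\[
(T_su)_i=\sum_jK_{ij}\frac{u_j}{s+u_j}.
\]
This map preserves the coordinatewise order and is bounded by the vector $u(0)=(\hat g_n(X_i))_{i\le n}$. Its iterates from $u(0)$ therefore decrease to its largest fixed point, which we call $u(s)$. In agreement with~\eqref{eq:R0}, we set
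\begin{equation}\label{eq:R}
R_n(s)=\frac1n\sum_{i=1}^n\frac1{s+u_i(s)}\quad(s\ge0),\qquad
\hth=\sup\{s>0:R_n(s)\ge1\},
\end{equation}
with $\sup\emptyset=0$. Since $sR_n(s)\le1$, we have $\hth\le1$. The corresponding weights and density estimate are
\[
\hat\omega_i=\frac{u_i(\hth)}{\hth+u_i(\hth)},\qquad
\hat u_n(x)=\frac1n\sum_j\hat\omega_jK_h(x-X_j),\qquad
\hat f_n=\frac{\hat u_n}{1-\hth},
\]
where $\hat f_n$ is arbitrary if $\hth=1$.

\section{Mathematical properties of the algorithm}\label{sec:results}

\subsection{Convergence of the iterations}
The results of this subsection hold for every sample in $[0,1]^n$.

\begin{thm}\label{thm:conv}
The function $R_n$ is continuous and nonincreasing on $[0,\infty)$, and takes each value smaller than $R_n(0)$ at most once. For every $\omega^{(0)}\in(0,1)^n$, we have $\limsup_t\theta^{(t)}\le\hth$. Moreover,
\begin{itemize}
\item[i)] if $R_n(0)<1$, then $\hth=0$;
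\item[ii)] if $R_n(0)>1$, then $\hth$ is the unique solution of $R_n(s)=1$.
\end{itemize}
In both cases, $\theta^{(t)}\to\hth$ and $\omega^{(t)}\to\hat\omega$ as $t\to\infty$.
\end{thm}

The main point is the monotonicity of $R_n$. Its proof uses the fact that the null density is constant. Of the kernel, it only uses that $(K_{ij})$ is symmetric and nonnegative with a positive diagonal.

The next result says that $\hth$ is almost dominated by all estimators of the type used by \cite{Storey}, and that the fitted mixture stays close to $\hat g_n$.

\begin{prop}\label{prop:finite}
For every interval $I\subset[0,1]$ of length $|I|>2h$,
\[
\hth\le\frac{P_n(I)}{|I|-2h}.
\]
In addition, $\int_0^1(\hth+\hat u_n-\hat g_n)^2\le h$.
\end{prop}

\subsection{Consistency and its two thresholds}
From now on $(\theta,f)$ is fixed and $h=h_n$ is a deterministic sequence that tends to zero. We introduce the following conditions.

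\paragraph*{(B1)} $\displaystyle\int_0^1\!\!\int_0^1K_h(x-y)\Big(\frac{g(x)}{g(y)}-1\Big)^2dx\,dy=o(h)$ as $h\to0$.

\paragraph*{(C1)} $nh^2\to\infty$.

\medskip\noindent
If $f$ is $\beta$-H\"older on $[0,1]$, the integral in \textbf{(B1)} is $O(h^{2\min(\beta,1)})$, because $g\ge\theta$. So \textbf{(B1)} holds for $\beta>1/2$. It also holds for some unbounded densities, see Section~\ref{sec:lfdr}.

\begin{thm}\label{thm:cons}
Under \textbf{(B1)} and \textbf{(C1)}, $\pr(R_n(0)>1)\to1$, and both $|\hth-\theta|$ and $\int_0^1|\hat f_n-f|$ tend to zero in probability.
\end{thm}

To state the converse results, let $F_K$ be the distribution function of $K$ and define the positive constants
\[
\kappa_0=K(0)-\int K^2,\qquad
\kappa_1=2\int_0^1\Big(\frac1{F_K(z)}-1\Big)dz,\qquad
c^*=\frac{\kappa_0}{\kappa_1}\int_0^1\frac{dx}{g(x)} .
\]
For an even integer $N\ge2$, consider also the Weierstrass function
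\begin{equation}\label{eq:weier}
f^{\mathrm W}_N(x)=1-(1-2^{-1/2})\sum_{j\ge0}2^{-j/2}\cos(2\pi2^jNx).
\end{equation}
It is a $1/2$-H\"older density on $[0,1]$, takes values in $[0,2]$ and vanishes at $0$.

\begin{thm}\label{thm:collapse}
\begin{itemize}
\item[i)] Let $f$ be $\beta$-H\"older with $\beta>1/2$. If $\limsup nh^2<c^*$, then $\pr(\hth=0)\to1$. If $\liminf nh^2>c^*$, then $\pr(\hth=0)\to0$.
\item[ii)] There exists $N_0=N_0(\theta,k)$ such that, if $f=f^{\mathrm W}_N$ with $N\ge N_0$, then $\pr(\hth=0)\to1$ for every bandwidth sequence $h\to0$.
\end{itemize}
\end{thm}

For $f(x)=2(1-x)$, the constant $c^*$ tends to infinity as $\theta\to0$. Applying part i) along a subsequence, we get the following characterization.

\begin{cor}\label{cor:iff}
Let $\beta>0$ and $h\to0$. The estimator $\hth$ is consistent for all $\theta\in(0,1)$ and all $\beta$-H\"older densities $f$ with $\min f=0$ if and only if $\beta>1/2$ and $nh^2\to\infty$.
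\end{cor}

\begin{rem}\label{rem:reflect}
The boundary bias is essential. If $K_h(x-y)$ is replaced by the reflected kernel $K_h(x-y)+K_h(x+y)+K_h(2-x-y)$, then $R_n(0)\le1$ for every sample (see Section~\ref{sec:proofcollapse}). Case ii) of Theorem~\ref{thm:conv} then never occurs, and $\theta^{(t)}\to0$ whenever the inequality is strict.
\end{rem}

\subsection{Lower bounds on the error}
We write $Y_n\asymp_\pr e_n$ if for every $\alpha>0$ there are $0<c<C<\infty$ such that $\liminf_n\pr(ce_n\le Y_n\le Ce_n)\ge1-\alpha$. The next theorem thus gives the sign of the error as well as its order.

\begin{thm}\label{thm:order}
\begin{itemize}
\item[i)] Let $f(x)=(\gamma+1)(1-x)^\gamma$ with $\gamma>0$. Assume that $nh^2/L_\gamma(h)\to\infty$, where $L_\gamma(h)$ equals $1$ if $\gamma<1$, $\log(1/h)$ if $\gamma=1$, and $h^{-(\gamma-1)/(\gamma+1)}$ if $\gamma>1$. Then
\[
\hth-\theta\asymp_\pr h^{\gamma/(\gamma+1)}.
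\]
\item[ii)] Let $f$ be the restriction to $[0,1]$ of a nonnegative $C^2$ function on $\R$ with bounded second derivative. Assume that $f(0)>0$, that $f$ vanishes on an interval of positive length, and that $nh^3\to\infty$. Then $\hth-\theta\asymp_\pr h$.
\end{itemize}
\end{thm}

One may hope to reduce this bias by undersmoothing. The last theorem shows that the gain is limited.

\begin{thm}\label{thm:lower}
Let $f_0$ be any density that vanishes on a subinterval of $[0,1]$ of positive length, and let $f_1(x)=2(1-x)$. For every $\theta\in(0,1)$ and every bandwidth sequence $h\to0$,
\[
\max_{f\in\{f_0,f_1\}}\pr_{\theta,f}\Big(|\hth-\theta|\ge n^{-1/4}(\log n)^{-3}\Big)\longrightarrow1 .
\]
\end{thm}

We may choose $f_0$ infinitely differentiable, and $\beta/(2\beta+1)>1/4$ exactly when $\beta>1/2$. Smaller values of $\beta$ are covered by Theorem~\ref{thm:collapse}~ii). This proves the following statement.

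\begin{cor}\label{cor:NM}
For every $\beta>0$, every $\theta\in(0,1)$ and every $h\to0$, there is a $\beta$-H\"older density with minimum zero at which $\hth$ violates~\eqref{eq:NM}.
\end{cor}

\begin{rem}
Theorems~\ref{thm:cons} to~\ref{thm:lower} apply to the output of~\eqref{eq:algo}, despite the equality case left out of Theorem~\ref{thm:conv}. Their proofs show that $\pr(R_n(0)=1)\to0$, except in the part of Theorem~\ref{thm:lower} that concerns $f_0$. There we bound $\hth$ from above, and hence all limit points of $\theta^{(t)}$. We do not claim that the exponent $1/4$ is sharp, and we do not identify the limit of $\hth$ when $nh^2$ tends to a finite number $c\ge c^*$.
\end{rem}

\section{Estimation of local false discovery rate and examples}\label{sec:lfdr}

\subsection{Estimation of local false discovery rate}
Let $\widehat{\lfdr}=\hth/(\hth+\hat u_n)$, with value $0$ if $\hth=0$. We have
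\[
(\widehat{\lfdr}-\lfdr)\,g=\widehat{\lfdr}\,(g-\hth-\hat u_n)+\hth-\theta ,
\]
so Proposition~\ref{prop:finite} gives
\[
\int_0^1|\widehat{\lfdr}-\lfdr|\,g\le\sqrt h+\int_0^1|\hat g_n-g|+|\hth-\theta| .
\]
The right-hand side tends to zero in probability under \textbf{(B1)} and \textbf{(C1)}. Conversely, the sample mean of $\widehat{\lfdr}(X_i)$ is $\hth$, and that of $\lfdr(X_i)$ is $\theta+O_\pr(n^{-1/2})$. Hence
\[
\Big[\frac1n\sum_i\{\widehat{\lfdr}(X_i)-\lfdr(X_i)\}^2\Big]^{1/2}\ge|\hth-\theta|-O_\pr(n^{-1/2}).
\]
The lower bounds of Theorems~\ref{thm:order} and~\ref{thm:lower} therefore hold, up to constant factors, for the root mean squared error used by \cite{NMa} to compare procedures.

\subsection{Examples}
For the triangular kernel, $\kappa_0=1/3$ and $\kappa_1=2\sqrt2\log(1+\sqrt2)-2$, so that $c^*\approx0.68\int_0^11/g$. A bandwidth of the usual order $n^{-1/5}$ satisfies the bandwidth conditions of Theorems~\ref{thm:cons} and~\ref{thm:order}. In the first simulation model of \cite{NMa}, $f(x)=4(1-x)^3$. The procedure is then consistent and overestimates $\theta$ by an amount of exact order $n^{-3/20}$.

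The following criterion, proved in Appendix~\ref{app:B1}, allows for unbounded densities.

\begin{lem}\label{lem:B1}
If $g$ is $C^1$ on $(0,1)$ and $x(1-x)g'(x)/g(x)\to0$ at both endpoints, then \textbf{(B1)} holds.
\end{lem}

For a one-sided test against a Gaussian shift $\mu>0$, we have $f(x)=\exp(\mu z-\mu^2/2)$ with $z=\Phi^{-1}(1-x)$, where $\Phi$ is the standard normal distribution function. Then $|g'/g|\le\mu/\Phi'(z)$ and $x(1-x)\le\Phi'(z)/|z|$. Thus Theorem~\ref{thm:cons} applies to this model too.

\section{Proofs}\label{sec:proofs}

The letters $c,C$ denote positive constants that do not depend on $n$. For $x\in[0,1]$ we write
\[
a(x)=\int_0^1K_h(x-y)\,dy,\qquad b(x)=1-a(x).
\]
Then $1/2\le a\le1$, $b$ vanishes on $[h,1-h]$, and $a(x)=a(1-x)=F_K(x/h)$ for $x\le h$.

\subsection{Proof of Theorem~\ref{thm:conv}}
We call \emph{cluster} a connected component of the graph on $\{1,\dots,n\}$ whose edges are the pairs with $K_{ij}>0$. The map $T_s$ acts separately on each cluster. The next lemma, proved in Appendix~\ref{app:frozen}, relies on classical arguments for concave monotone maps \citep{Kras}. \cite{Robin} prove a related statement for the map with fixed $\theta$.

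\begin{lem}\label{lem:frozen}
Fix a cluster and let $\Lambda$ be the largest eigenvalue of the corresponding block of $(K_{ij})$. On this cluster, $u(s)=0$ if $s\ge\Lambda$, and $u(s)$ is the unique fixed point of $T_s$ with positive coordinates if $0<s<\Lambda$. The iterates of $T_s$ from any positive vector converge to $u(s)$. The map $s\mapsto u(s)$ is continuous at $0$ and at $\Lambda$.
\end{lem}

\paragraph*{Monotonicity of $R_n$.}
Put $q_i=1/(s+u_i(s))$. We work on one cluster, with $0<s<\Lambda$. The vector $z=u(s)/s$ is the unique positive solution of
\begin{equation}\label{eq:z}
sz_i=\sum_jK_{ij}\frac{z_j}{1+z_j},
\end{equation}
which also reads $z_i=\sum_jK_{ij}q_jz_j$. Differentiate~\eqref{eq:z} with respect to $s$ and write $z_i'=-z_i(1+z_i)w_i/s$. We obtain
\[
z_i^2w_i+\sum_jK_{ij}q_jz_j(w_i-w_j)=z_i .
\]
After multiplication by $q_iz_i$, this becomes $(M+L)w=Mz^{-1}$. Here $z^{-1}=(1/z_i)_i$, the matrix $M$ is diagonal with entries $m_i=q_iz_i^3$, and
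\[
(Lw)_i=\sum_jK_{ij}q_iq_jz_iz_j(w_i-w_j).
\]
The matrix $M+L$ is symmetric, irreducible and strictly diagonally dominant, with a positive diagonal and nonpositive off-diagonal entries. So it is invertible and its inverse has positive entries. Up to invertible diagonal factors it is the Jacobian of~\eqref{eq:z}. The implicit function theorem thus shows that $z$ is $C^1$ in $s$, which justifies the differentiation.

The matrix $\Pi=M(M+L)^{-1}M$ is symmetric with positive entries. Its row sums are the $m_i$, because $L$ annihilates constants. Since $sq_i'=q_i(z_iw_i-1)$ and $Mw=\Pi z^{-1}$,
\begin{align*}
s\sum_iq_i'=\sum_im_iz_i^{-2}(w_i-z_i^{-1})
&=\sum_{i,j}\Pi_{ij}z_i^{-2}(z_j^{-1}-z_i^{-1})\\
&=-\frac12\sum_{i,j}\Pi_{ij}(z_i^{-2}-z_j^{-2})(z_i^{-1}-z_j^{-1})\le0 .
\end{align*}
Equality forces $z$ to be constant on the cluster, and then~\eqref{eq:z} gives $q_i=1/\hat g_n(X_i)$. For $s>\Lambda$ we have $q_i=1/s$, whose derivative is negative.

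Summing over the clusters shows that $R_n$ is continuous and nonincreasing. If it is constant on an interval, then at some point of this interval every cluster is in the equality case. The constant value is then $R_n(0)$. This proves the first assertion, and i) and ii) follow.

\paragraph*{Convergence.}
The weights remain in $(0,1)^n$. With $u_i^{(t)}=\sum_jK_{ij}\omega_j^{(t)}$, the algorithm reads
\begin{equation}\label{eq:dyn}
u^{(t+1)}=T_{\theta^{(t)}}u^{(t)},\qquad
\theta^{(t+1)}=\frac1n\sum_i\frac{\theta^{(t)}}{\theta^{(t)}+u_i^{(t)}} .
\end{equation}
Let $\theta^-$ and $\theta^+$ be the lower and upper limits of $\theta^{(t)}$. If $s>\theta^+$, then $u^{(t+1)}\ge T_su^{(t)}$ for large $t$. Lemma~\ref{lem:frozen} gives $\liminf_tu^{(t)}\ge u(s)$, and then~\eqref{eq:dyn} gives $\theta^+\le sR_n(s)$. Letting $s\downarrow\theta^+$, we see that $\theta^+=0$ or $R_n(\theta^+)\ge1$. Hence $\theta^+\le\hth$. In case i), it follows that $\theta^{(t)}\to0$, and so all weights tend to $1=\hat\omega_i$.

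In case ii), put $\omega_i(s)=u_i(s)/(s+u_i(s))$, which tends to $1$ as $s\downarrow0$. Choose $s_1\in(0,\hth)$ such that $\omega^{(0)}\le\omega(s_1)$. If $\omega^{(t)}\le\omega(s_1)$, then $u^{(t)}\le u(s_1)$ and $\theta^{(t)}\ge s_1R_n(s_1)\ge s_1$, so that $\omega^{(t+1)}\le\omega(s_1)$. By induction, $\theta^-\ge s_1>0$. For $0<s<\theta^-$, the previous argument with reversed inequalities gives $\limsup_tu^{(t)}\le u(s)$ and $\theta^-\ge sR_n(s)$. Thus $R_n(\theta^-)\le1$, that is, $\theta^-\ge\hth$. So $\theta^{(t)}\to\hth$. The two bounds on $u^{(t)}$ and the continuity of $u(\cdot)$ give $u^{(t)}\to u(\hth)$, and hence $\omega^{(t)}\to\hat\omega$. \qed

\subsection{Proof of Proposition~\ref{prop:finite}}\label{sec:proofprop}
Both claims are trivial if $\hth=0$, since then $\hat u_n=\hat g_n$. Let $\hth>0$. Then $R_n(\hth)=1$, so
\[
\nu=\frac1n\sum_iq_i\delta_{X_i},\qquad q_i=\frac1{\hth+u_i(\hth)},
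\]
is a probability measure. Note that $P_n-\hth\nu=n^{-1}\sum_i\hat\omega_i\delta_{X_i}\ge0$.

Equip $\R^n$ with the weights $q_i/n$, and let $\mathcal S:\mathbb L_2(\R)\to\R^n$ map $\chi$ to $(k_h*\chi(X_i))_i$. By \textbf{(A1)}, the matrix of $\mathcal S\mathcal S^*$ is $(K_{ij}q_j)$. On a cluster where $u(\hth)$ is positive, this vector is an eigenvector with eigenvalue $1$. The spectral radius of the block is then $1$, by the Perron--Frobenius theorem. On any other cluster it is $\Lambda/\hth\le1$. Thus $\|\mathcal S\|\le1$, which means that the bilinear form
\[
Q(\chi,\psi)=\int_\R\chi\psi-\int(k_h*\chi)(k_h*\psi)\,d\nu
\]
is positive semidefinite.

Let $A$ be an interval and let $\chi$ be the indicator of its $h/2$-neighbourhood. Then $k_h*\chi=1$ on $A$, and $Q(\chi,\chi)\ge0$ gives $\nu(A)\le|A|+h$. The set $[0,1]\setminus I$ consists of at most two intervals, so
\begin{equation}\label{eq:nuI}
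\nu(I)\ge|I|-2h .
\end{equation}
The first claim follows because $\hth\nu\le P_n$.

Let $J=[-h/2,1+h/2]$. Then $k_h*\mathbf 1_J=1$ on $[0,1]$ and $Q(\mathbf 1_J,\mathbf 1_J)=h$. For $\psi\in\mathbb L_2(\R)$, the Cauchy--Schwarz inequality for $Q$ yields
\begin{equation}\label{eq:CS}
\Big|\int_\R\psi\,(\mathbf 1_J-k_h*\nu)\Big|^2=Q(\mathbf 1_J,\psi)^2\le h\,Q(\psi,\psi)\le h\|\psi\|_2^2 .
\end{equation}
Hence $\|\mathbf 1_J-k_h*\nu\|_2^2\le h$. On $[0,1]$ we have $\hth+\hat u_n-\hat g_n=\hth\,k_h*(\mathbf 1_J-k_h*\nu)$. Convolution with $k_h$ does not increase the $\mathbb L_2$ norm, and the second claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:cons}}
If $R_n(s)>1$, then $R_n(0)>1$ and $\hth>s$. The following proposition establishes $R_n(s)>1$ from a deterministic approximation $v$ of the fixed point $u(s)$. It requires no estimate of the distance between the two. Integrals with respect to $dx$ and $dy$ are over $[0,1]$.

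\begin{prop}\label{prop:cert}
Assume \textbf{(C1)}. Let $s\in[\theta/2,1]$ and the measurable function $v:[0,1]\to(0,\infty)$ be deterministic, possibly depending on $n$. Put $G=s+v$, $\eta=g/G-1$, $r(x,y)=v(x)/v(y)$ and
\begin{gather*}
B_0(x)=\int K_h(x-y)\{r(x,y)-1\}\,dy,\qquad
D=\iint K_h(x-y)\{r(x,y)-1\}^2dx\,dy,\\
E=\int\frac{B_0(x)^2}{v(x)}\,dx+\iint K_h(x-y)\frac{1+r(x,y)^2}{\min\{v(x),1\}}\Big(\eta(y)^2+\frac1{nh}\Big)dx\,dy .
\end{gather*}
Suppose that $\|\eta\|_\infty\to0$, that $D=o(h)$, and that $v\ge v_0$ on $[0,h]$ for a constant $v_0>0$. Then
\[
\pr(R_n(s)\le1)\le C\,E/h+o(1),
\]
where $C$ depends only on $K$, $\theta$ and $v_0$.
\end{prop}

\begin{proof}
\emph{Step 1: a duality bound.} Let $\sigma$ be the measure $P_n/G$, and put $A=K_h*(\sigma/v)$ and $B=vA-1$. We view $u=u(s)$ and $\omega=u/(s+u)$ as functions on the sample. As $u=K_h*(\omega P_n)$ and $K$ is even,
\[
\int A\omega\,dP_n=\int\frac uv\,d\sigma=\int\frac s{Gv}\,\frac\omega{1-\omega}\,dP_n .
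\]
Therefore
\[
1-sR_n(s)=\int\omega\,dP_n=\int\Big[(1+sA)\,\omega-\frac{s^2}{Gv}\,\frac\omega{1-\omega}\Big]dP_n .
\]
For $p,p'>0$ and $0\le\omega<1$, we have $p\omega-p'\omega/(1-\omega)\le(\sqrt p-\sqrt{p'})_+^2$. Moreover $1+sA=(G/v)(1+sB/G)$, so that $\sqrt{1+sA}\le(G+sB/2)/\sqrt{Gv}$. It follows that
\begin{equation}\label{eq:dual}
1-sR_n(s)\le\int\frac{(v+sB/2)_+^2}{v}\,d\sigma .
\end{equation}

\emph{Step 2: the contribution of the boundary.} Put
\[
B_*(x)=B(x)+b(x)=\int K_h(x-y)r(x,y)\,\sigma(dy)-a(x).
\]
We claim that
\begin{equation}\label{eq:gain}
(v+sB/2)_+^2\le v^2+svB_*+\tfrac12s^2B_*^2-\tfrac14v\min(v,sb).
\end{equation}
Let $p=v+sB_*/2$ and $d=sb/2$, so that the left-hand side is $(p-d)_+^2\le p^2$. If $s|B_*|\le v$, then $p\ge v/2$ and
\[
p^2-(p-d)_+^2\ge p\min(p,d)\ge\tfrac14v\min(v,sb).
\]
Otherwise $s^2B_*^2/4\ge v\min(v,sb)/4$. In both cases~\eqref{eq:gain} holds. We insert it in~\eqref{eq:dual}, and use $\int v\,d\sigma=1-s\int d\sigma$ and $s\le1$. This gives
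\begin{equation}\label{eq:three}
R_n(s)\ge\int(1-B_*)\,d\sigma+\frac14\int\min(v,b)\,d\sigma-\int\frac{B_*^2}v\,d\sigma=:S_1+S_2-S_3 .
\end{equation}

\emph{Step 3: control of the three terms.} The mean of $\sigma$ is $(1+\eta)dx$, and $G\ge\theta/2$. By \textbf{(C1)}, both $n^{-1/2}$ and $1/(nh)$ are $o(h)$. Hence
\[
S_2\ge\frac h4\int_0^1\min\{v_0,1-F_K(z)\}\,dz-o_\pr(h)=c_0h-o_\pr(h),\qquad c_0>0 .
\]

Next, $S_1=\int(1+a)\,d\sigma-n^{-2}\sum_{i,j}H(X_i,X_j)$, where
\[
H(x,y)=\frac{K_h(x-y)r(x,y)}{G(x)G(y)} .
\]
The terms with $i=j$ contribute $O(1/(nh))$. Since $\iint K_hr^2\le2+2D$ is bounded, $\esp H(X_1,X_2)^2\le C/h$, and the conditional expectations of $H(X_1,X_2)$ given $X_1$ and given $X_2$ have bounded second moments. The variance formula for $U$-statistics then gives $S_1=\bar S_1+o_\pr(h)$, where, with $\eta_x=\eta(x)$,
\begin{align*}
\bar S_1&=\int(1+a)(1+\eta)-\iint K_h\,r\,(1+\eta_x)(1+\eta_y)\\
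&=1+\int b\eta-\iint K_h\,\eta_x\eta_y-\frac12\iint K_h\Big(r+\frac1r-2\Big)(1+\eta_x)(1+\eta_y).
\end{align*}
The last term was symmetrized using $r(y,x)=1/r(x,y)$. It is $O(D)=o(h)$, because $2(r+1/r-2)\le(r-1)^2+(1/r-1)^2$. Also $|\int b\eta|\le h\|\eta\|_\infty=o(h)$ and $|\iint K_h\eta_x\eta_y|\le\iint K_h\eta_y^2\le E$. Thus $S_1\ge1-E-o_\pr(h)$.

Finally, condition on $X_1=x$. The mean of $B_*(X_1)$ is then at most
\[
|B_0(x)|+\Big(\int K_h(x-y)r(x,y)^2\eta(y)^2dy\Big)^{1/2}+\frac C{nh}
\]
in absolute value, and its variance is at most $C(nh)^{-1}\int K_h(x-y)r(x,y)^2dy$. Integrating the second moment against $(1+\eta(x))\,dx/v(x)$, and using $a\ge1/2$, we get $\esp S_3\le CE$.

By~\eqref{eq:three}, $R_n(s)-1\ge c_0h-(E+S_3)-o_\pr(h)$. Markov's inequality applied to $E+S_3\ge0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
Take a version of $g$ with values in $[\theta,\infty)$ and fix $\epsilon\in(0,\theta/2)$. We apply Proposition~\ref{prop:cert} with $s=\theta-\epsilon$ and $v=g-s$. Then $\eta=0$ and $v\ge\epsilon g/\theta\ge\epsilon$, so that
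\[
|r(x,y)-1|\le\frac\theta\epsilon\,\Big|\frac{g(x)}{g(y)}-1\Big| .
\]
Thus $D=o(h)$ by \textbf{(B1)}, and $E\le D/\epsilon+C/(\epsilon nh)=o(h)$ by \textbf{(C1)}. With probability tending to one, $R_n(s)>1$, and so $R_n(0)>1$ and $\hth>\theta-\epsilon$.

Since $\theta$ is the essential infimum of $g$, Lebesgue's differentiation theorem provides an interval $I$ with $P(I)<(\theta+\epsilon)|I|$. By Proposition~\ref{prop:finite}, $\pr(\hth<\theta+\epsilon)\to1$. So $\hth$ is consistent. The same proposition gives
\[
\int_0^1|\hat u_n-(1-\theta)f|\le\sqrt h+\int_0^1|\hat g_n-g|+|\hth-\theta| .
\]
For every density $g$, $\int|\hat g_n-g|\to0$ in probability when $h\to0$ and $nh\to\infty$ \citep{Devroye}. The claim on $\hat f_n$ follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:collapse}}\label{sec:proofcollapse}
Let $\mu$ be $P$ or $P_n$, and put $\rho=k_h*\mu$ and $\bar\rho=k_h*\rho=K_h*\mu$. Expanding the square below and using Fubini's theorem, we obtain
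\begin{equation}\label{eq:jensen}
\int\frac{d\mu}{\bar\rho}=\big|\{\rho>0\}\big|-\iint k_h(x-z)\frac{\{\rho(z)-\bar\rho(x)\}^2}{\rho(z)\,\bar\rho(x)^2}\,dz\,\mu(dx),
\end{equation}
where $z$ ranges over $\{\rho>0\}$. This set has Lebesgue measure at most $1+h$. The reflected kernel of Remark~\ref{rem:reflect} is the square, as an integral operator on $[0,1]$, of the reflected version of $k_h$. The same identity then holds with $z\in[0,1]$, which proves that remark.

Let $g_h=K_h*P$. The following expansion is proved in Appendix~\ref{app:exp}.

\begin{lem}\label{lem:exp}
If $f$ is continuous on $[0,1]$ and $nh\to\infty$, then
\[
R_n(0)=\int_0^1\frac g{g_h}-\frac{\kappa_0}{nh}\int_0^1\frac1g+o_\pr\Big(h+\frac1{nh}\Big).
\]
\end{lem}

By Theorem~\ref{thm:conv}, it is enough to find the sign of $R_n(0)-1$. Passing to subsequences, we may assume that $nh$ is bounded or tends to infinity.

\paragraph*{Bounded $nh$.}
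By~\eqref{eq:jensen}, $R_n(0)$ is at most the measure $U$ of $\bigcup_i[X_i-h/2,X_i+h/2]$. We have
\[
\esp U\le1+h-(1-h\|g\|_\infty)^n\le1+h-c .
\]
Changing one observation changes $U$ by at most $h$. The Efron--Stein inequality then bounds its variance by $nh^2\to0$. So $\pr(R_n(0)<1)\to1$, as required in both parts. From now on, $nh\to\infty$.

\paragraph*{Proof of i).}
We may assume $\beta\le1$. Write $g_h=ag+\Delta$, where
\[
\Delta(x)=\int_0^1K_h(x-y)\{g(y)-g(x)\}\,dy=O(h^\beta).
\]
Then $g/g_h=1/a-\Delta/(a^2g)+O(h^{2\beta})$ uniformly. We have $\int_0^11/a=1+\kappa_1h$. As $a=1$ on $[h,1-h]$,
\[
\int_0^1\frac\Delta{a^2g}=\int_0^1\frac\Delta g+O(h^{1+\beta})
=\frac12\iint K_h(x-y)\frac{\{g(x)-g(y)\}^2}{g(x)g(y)}\,dx\,dy+O(h^{1+\beta}),
\]
which is $O(h^{2\beta})=o(h)$. Lemma~\ref{lem:exp} now gives
\[
nh\,\{R_n(0)-1\}=\kappa_1(nh^2-c^*)+o_\pr(1+nh^2),
\]
and both assertions follow.

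\paragraph*{Proof of ii).}
Here $\theta\le g\le2$. Assume $Nh\le1/4$. We apply~\eqref{eq:jensen} to $P$ and keep only $x\in[1/4,3/4]$:
\[
\int_0^1\frac g{g_h}\le1+h-\frac\theta8\int_{1/4}^{3/4}\big\{k_h*(\rho^2)-\bar\rho^{\,2}\big\} .
\]
In the last integral, $g$ may be replaced by its periodic extension, which has $1/2$ as a period. Let $\hat k(\lambda)=\int k(z)\cos(2\pi\lambda z)\,dz$. By Parseval's identity and~\eqref{eq:weier}, this integral equals
\[
\frac{(1-\theta)^2(1-2^{-1/2})^2}4\sum_{j\ge0}2^{-j}\,\hat k(2^jNh)^2\big\{1-\hat k(2^jNh)^2\big\}.
\]
All the terms are nonnegative. On $[1/8,1/4]$, the continuous function $\hat k$ takes its values in $(0,1)$. There is an index $j$ with $2^jNh\in[1/8,1/4]$, and for this index $2^{-j}\ge4Nh$. Hence
\[
\int_0^1\frac g{g_h}\le1+h-c_k\,\theta(1-\theta)^2Nh,
\]
where $c_k>0$ depends only on $k$. For $N\ge N_0(\theta,k)$ the right-hand side is at most $1-h$. Lemma~\ref{lem:exp} then gives $\pr(R_n(0)<1)\to1$. \qed

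\subsection{Other proofs}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
In both parts, the assumption on $h$ implies \textbf{(C1)}.

\emph{Upper bounds.} In part i), take $I=[1-h^{1/(\gamma+1)},1]$. In part ii), take a fixed interval $I$ on which $f$ vanishes. In both cases $P_n(I)=\theta|I|+O_\pr(h)$. Proposition~\ref{prop:finite} gives $\hth\le\theta+O_\pr(h/|I|)$, as claimed.

For the lower bounds, we fix $\delta\in(0,1)$ and use Proposition~\ref{prop:cert}. The constants $c,C$ below do not depend on $\delta$, and the inequalities hold for $n$ large enough.

\emph{Lower bound in i).} Write $\bar x=1-x$ and $g(x)=\theta+\lambda\bar x^\gamma$, with $\lambda=(1-\theta)(\gamma+1)$. Fix a positive $C^2$ function $V$ on $[0,\infty)$ such that $V(z)=z^\gamma-1$ for $z\ge2$. Set
\[
\ell=(\delta h)^{1/(\gamma+1)},\qquad s=\theta+\lambda\ell^\gamma,\qquad v(x)=\lambda\ell^\gamma V(\bar x/\ell).
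\]
Then $\eta=0$ for $\bar x\ge2\ell$ and $|\eta|\le C\ell^\gamma$ elsewhere. Also $v\ge\lambda/2$ on $[0,h]$, and
\[
c(\bar x+\ell)^\gamma\le v\le C(\bar x+\ell)^\gamma,\qquad
|v'|\le\frac{Cv}{\bar x+\ell},\qquad|v''|\le\frac{Cv}{(\bar x+\ell)^2}.
\]
Since $h/\ell\to0$, we have $|r(x,y)-1|\le Ch/(\bar x+\ell)$ for $|x-y|\le h$. Hence $D\le Ch^2/\ell=o(h)$ and $|B_0|\le Ch/\ell$. On $[h,1-h]$, a second-order expansion of $1/v$ and the symmetry of $K$ give the better bound $|B_0|\le Ch^2/(\bar x+\ell)^2$. Therefore
\[
\int\frac{B_0^2}v\le C\big(h^4\ell^{-3-\gamma}+h^3\ell^{-2-\gamma}\big)\le\frac{Ch^2}{\delta\ell}=o(h).
\]
The second term of $E$ is at most
\[
C\ell^{\gamma+1}+\frac C{nh}\int_0^1(\bar x+\ell)^{-\gamma}dx=C\delta h+O\Big(\frac{L_\gamma(h)}{nh}\Big)=C\delta h+o(h).
\]
So $\limsup_n\pr\{\hth\le\theta+\lambda(\delta h)^{\gamma/(\gamma+1)}\}\le C\delta$, and $\delta$ is arbitrary.

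\emph{Lower bound in ii).} Let $m=(1-\theta)f$, $s=\theta+\delta h$ and $v=m+\delta h$. Then $|\eta|\le C\delta h$, and $v\ge m(0)/2$ on $[0,h]$. A nonnegative function on $\R$ with bounded second derivative satisfies $m'^2\le2\|m''\|_\infty m$, by Taylor's formula. For $|x-y|\le h$, it follows that $|v(x)-v(y)|\le C(h\sqrt{m(x)}+h^2)$. This is $o(v(x))$ uniformly in $x$, so $r\to1$ uniformly on $\{|x-y|\le h\}$ and
\begin{equation}\label{eq:rflat}
\{r(x,y)-1\}^2\le C\,\frac{h^2m(x)+h^4}{v(x)^2}.
\end{equation}
For fixed $\delta$, the function $(hm+h^3)/v^2$ is bounded and tends to zero pointwise. Thus $D=o(h)$.

On $[h,1-h]$, a second-order expansion of $1/v$ gives $|B_0|\le Ch^2\zeta_h/v$, where
\[
\zeta_h(x)=\sup_{|y-x|\le h}\Big\{|m''(y)|+\frac{m(y)}{v(y)}\Big\}\le C .
\]
Hence $B_0^2/(hv)\le C(h/v)^3\zeta_h^2$, which is bounded for fixed $\delta$. It tends to zero where $m>0$. At a zero $x$ of $m$ that is not isolated, $m''(x)=0$ and $m(y)=O(h^2)$ for $|y-x|\le h$, so $\zeta_h(x)\to0$. Isolated zeros are countable. By dominated convergence, $\int_h^{1-h}B_0^2/v=o(h)$.

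Within distance $h$ of an endpoint, $m$ is either bounded away from zero or $O(h^2)$. In both cases~\eqref{eq:rflat} gives $B_0^2/v=O(h)$, so these two zones contribute $O(h^2)$. Finally, the second term of $E$ is at most $C\delta h+C/(\delta nh^2)=C\delta h+o(h)$. We conclude that $\limsup_n\pr(\hth\le\theta+\delta h)\le C\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Along the indices $n$ for which $h>n^{-1/2}\log n$, we have $nh^2/\log(1/h)\to\infty$. Theorem~\ref{thm:order}~i) with $\gamma=1$ gives $\hth-\theta\asymp_\pr\sqrt h$ under $f_1$, and $\sqrt h\ge n^{-1/4}$. It remains to treat $h\le n^{-1/2}\log n$, for which we take $f=f_0$.

Let $I$ be an interval on which $f_0$ vanishes, and let $\ell=n^{-1/2}(\log n)^4$. Choose at least $c/\ell$ tent functions $\psi_j$ of height $1$ and base $2\ell$, whose supports are at distance at least $\ell$ from each other and from the complement of $I$. The functions $k_h*\psi_j$ then have disjoint supports contained in $I$. Put
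\[
\xi_j=\int k_h*\psi_j\,d(P_n-P),\qquad W=\sum_j|\xi_j| .
\]
We have $\esp\xi_j^2\ge c\ell/n$ and, as $n\ell\to\infty$, $\esp\xi_j^4\le C(\ell/n)^2$. H\"older's inequality gives $\esp|\xi_j|\ge c\sqrt{\ell/n}$. Changing one observation changes $W$ by at most $2/n$, so its variance is $O(1/n)$. Hence, with probability tending to one,
\begin{equation}\label{eq:W}
W\ge c(n\ell)^{-1/2}=c\,n^{-1/4}(\log n)^{-2}.
\end{equation}

If $\hth=0$, there is nothing to prove. Otherwise we use $\nu$, $Q$ and $J$ from Section~\ref{sec:proofprop}. The function $\psi=\sum_j\operatorname{sign}(\xi_j)\psi_j$ is bounded by $1$ and has Lipschitz constant at most $1/\ell$. Applying~\eqref{eq:CS} to $\psi^2$, we get
\[
Q(\psi,\psi)=Q(\mathbf 1_J,\psi^2)+\int\big\{k_h*(\psi^2)-(k_h*\psi)^2\big\}d\nu\le\sqrt h+\frac{h^2}{\ell^2}.
\]
Applying it to $\psi$ then gives
\[
|Q(\mathbf 1_J,\psi)|\le h^{3/4}+h^{3/2}/\ell=O\big(n^{-1/4}(\log n)^{-5/2}\big).
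\]
Since $g=\theta$ on $I$,
\[
W=\int k_h*\psi\;d(P_n-\hth\nu)-\hth\,Q(\mathbf 1_J,\psi)-(\theta-\hth)\int\psi .
\]
The measure $P_n-\hth\nu$ is nonnegative. By~\eqref{eq:nuI}, the first term is therefore at most
\[
P_n(I)-\hth(|I|-2h)\le(\theta-\hth)|I|+2h+O_\pr(n^{-1/2}).
\]
As $0\le|I|-\int\psi\le2$, we obtain
\[
W\le2(\theta-\hth)_++O_\pr\big(n^{-1/4}(\log n)^{-5/2}\big).
\]
Together with~\eqref{eq:W}, this shows that $\hth\le\theta-n^{-1/4}(\log n)^{-3}$ with probability tending to one.
\end{proof}

\appendix
\section{Proofs of technical lemmas}\label{sec:app}

\subsection{Proof of Lemma~\ref{lem:B1}}\label{app:B1}
Fix $\alpha\in(0,1/4]$. There is a constant $C_\alpha$ such that $|g'(x)/g(x)|\le\alpha/x+C_\alpha$ on $(0,3/4]$. Let $\varrho=\max(x/y,y/x)$. For $x,y\in(0,3/4]$ with $|x-y|\le h$, and $h$ small enough,
\[
|g(x)/g(y)-1|\le\varrho^\alpha e^{C_\alpha h}-1\le2(\varrho^\alpha-1)+2C_\alpha h .
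\]
After rescaling by $h$, these pairs contribute at most $8h\,\mathcal I(\alpha)+8C_\alpha^2h^2$ to the integral in \textbf{(B1)}, where
\[
\mathcal I(\alpha)=\iint_{(0,\infty)^2}K(x-y)(\varrho^\alpha-1)^2dx\,dy .
\]
This is finite for $\alpha=1/4$, because $\varrho^{1/2}$ is locally integrable and the integrand is $O(x^{-2})$ at infinity on the strip $|x-y|\le1$. By dominated convergence, $\mathcal I(\alpha)\to0$ as $\alpha\to0$. The pairs in $[1/4,1)^2$ are treated symmetrically. We let $h\to0$ and then $\alpha\to0$. \qed

\subsection{Proof of Lemma~\ref{lem:frozen}}\label{app:frozen}
All vectors are restricted to the cluster. By connectedness, a fixed point $u$ of $T_s$ is either zero or positive. In the second case $su_i<\sum_jK_{ij}u_j$ for all $i$, so $s<\Lambda$. Thus $u(s)=0$ for $s\ge\Lambda$. In that case all orbits tend to zero, since after one step they lie below the orbit of $u(0)$.

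Let $s<\Lambda$. If $u$ and $u'$ are positive fixed points and $\lambda=\min_iu_i/u_i'<1$, then $u\ge T_s(\lambda u')>\lambda u'$ in every coordinate, which is absurd. So there is at most one positive fixed point. Let $p$ be a positive eigenvector associated with $\Lambda$. For small $\epsilon>0$ we have $T_s(\epsilon p)\ge\epsilon p$, so the orbit of $\epsilon p$ increases to a positive fixed point, which must be $u(s)$. Any positive $u$ satisfies $\epsilon p\le T_su\le u(0)$ for small $\epsilon$. Its orbit therefore tends to $u(s)$.

Since $T_s$ is nonincreasing in $s$, so is $u(s)$. As $s\uparrow\Lambda$, it decreases to a fixed point of $T_\Lambda$, that is, to zero. As $s\downarrow0$, it stays above a positive vector, so $u_j(s)/(s+u_j(s))\to1$ and $u(s)\to u(0)$. \qed

\subsection{Proof of Lemma~\ref{lem:exp}}\label{app:exp}
We expand $1/\hat g_n$ as \cite{DP} do in their study of integral approximation, where the density is smooth on the whole space. On $[0,1]$ we have $\theta/2\le g_h\le\|g\|_\infty$, and $g_h\to g$ on $(0,1)$. With $Z=\hat g_n-g_h$,
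\begin{equation}\label{eq:inv}
\frac1{\hat g_n}=\frac1{g_h}-\frac Z{g_h^2}+\frac{Z^2}{g_h^3}-\frac{Z^3}{g_h^3\,\hat g_n}.
\end{equation}
We integrate each term against $P_n$. Let $Z_i=Z(X_i)$. Given $X_1$ and $X_2$, the variable $Z_1$ is the sum of a constant of size $O(1/(nh))$ and of independent centred variables, each bounded by $C/(nh)$, with total variance $O(1/(nh))$. By Rosenthal's inequality, each conditional moment of $\sqrt{nh}\,|Z_1|$ is uniformly bounded.

\emph{Fourth term.} We always have $\hat g_n(X_1)\ge K(0)/(nh)$, and $\hat g_n(X_1)<\theta/4$ implies $|Z_1|\ge\theta/4$. Hence $|Z_1|^3/\hat g_n(X_1)\le C(|Z_1|^3+nh\,Z_1^6)$. The expectation of this bound is $O((nh)^{-3/2})$.

\emph{Third term.} Let $Y_i=nh\,Z_i^2/g_h(X_i)^3$. Condition on $X_1=x$ and $X_2=y$, two distinct points of $(0,1)$. By Lindeberg's theorem, $\sqrt{nh}\,(Z_1,Z_2)$ converges in law to a pair of independent centred normal variables with variances $g(x)\int K^2$ and $g(y)\int K^2$. By the moment bounds and dominated convergence, $\esp Y_1\to\int K^2\int_0^11/g$, the covariance of $Y_1$ and $Y_2$ tends to zero, and $\esp Y_1^2$ is bounded. So this term contributes
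\[
\frac1{nh}\Big\{\int K^2\int_0^1\frac1g+o_\pr(1)\Big\}.
\]

\emph{First two terms.} With $\xi=P_n-P$, they contribute
\[
\int_0^1\frac g{g_h}+\int\Big\{\frac1{g_h(y)}-\int_0^1\frac{K_h(x-y)g(x)}{g_h(x)^2}\,dx\Big\}\xi(dy)-\iint\frac{K_h(x-y)}{g_h(x)^2}\,\xi(dx)\,\xi(dy).
\]
The function in braces is bounded and tends to zero on $(0,1)$. Its integral is thus $o_\pr(n^{-1/2})$, and $n^{-1/2}\le h+1/(nh)$. The double integral equals $n^{-2}\sum_{i,j}\tilde H(X_i,X_j)$, where $\tilde H$ is the integrand centred in each variable. The sum over $i\ne j$ has second moment $O(1/(n^2h))$, so it is $o_\pr(1/(nh))$. Since $\tilde H(x,x)=K(0)/\{hg_h(x)^2\}+O(1)$, the sum over $i=j$ equals
\[
\frac1{nh}\Big\{K(0)\int_0^1\frac1g+o_\pr(1)\Big\}.
\]
Collecting the terms of~\eqref{eq:inv} gives the lemma. \qed

\end{document}
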